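# Characterizing when informative missingness leaves weighted quantile treatment effects unbiased

Claude

*Autonomous unpublished manuscript*

**Summary.** Outcome data that are missing-not-at-random (MNAR) distort both arms of a treatment comparison. The two distortions might cancel, making double-sampling of nonrespondents unnecessary. For average treatment effects this can happen in every target population at once. This paper asks when it can happen for weighted quantile treatment effects (WQTEs). We characterize all mechanisms under which an analysis that assumes missing-at-random (MAR) recovers the WQTE curve in every population near the study population. If outcome rank depends on the covariates differently in the two arms, the only such mechanisms translate all conditional outcome distributions by one constant. For Gaussian or bounded outcomes, MAR is then necessary as well as sufficient. We give corresponding results for a range of quantiles and for a single quantile. Further exceptions exist there, but they are confined to algebraic curves of degree at most four in dimension at most three, and both bounds are attained. Under smoothness and nondegeneracy conditions, the largest WQTE bias is at least proportional to the departure from a translation. As a by-product, we determine when WQTEs are averages of conditional quantile effects.

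## 1. Introduction

A causal contrast is specified by a summary of the counterfactual distributions and a population in which to compute it. When the summary is a quantile, the contrast is a quantile treatment effect (QTE; e.g., Firpo, 2007). Sun, Moodie and Nešlehová (2021) let the population vary by reweighting the covariates. The resulting weighted quantile treatment effects (WQTEs) allow one study to inform populations with different case mixes.

In practice outcomes are often missing, and the missing-at-random (MAR) assumption is doubtful. One remedy is double-sampling, in which some missing outcomes are recovered by follow-up (Frangakis and Rubin, 2001). Sun et al. (2023) developed this design for WQTEs. Follow-up is expensive, however, and an investigator may hope to do without it, because only the difference between two biased arms is reported. For means this hope is coherent. If the respondents' conditional mean is wrong by the same function of the covariates in both arms, every weighted average treatment effect is right. Conditional QTEs behave similarly. To our knowledge, whether WQTEs permit such cancellation has not been studied.

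Three lines of work are related. Masten and Poirier (2022) characterize selection mechanisms that preserve given quantiles of a single distribution, where there is no second arm to cancel against. Roth and Sant'Anna (2023) characterize when a difference-in-differences of means vanishes under every monotone transformation of the outcome. Our question has the same form, with quantiles in place of means and populations in place of transformations. Finally, Cox (2007) and Vellaisamy (2012) study collapsibility of quantile regression coefficients for a continuous exposure. For a binary treatment, conditional and marginal QTEs are known to agree under a constant shift (Sun et al., 2021; Hounyo, 2026).

This paper shows that WQTEs leave very little room for cancellation. We treat in turn a fixed quantile, a range of quantiles and the entire quantile process, with no moment conditions and no smoothness of densities. We then give a lower bound on the bias, and examples showing that the exceptions in the theorems do occur. Proofs of the theorems are in the Supplementary Materials that follow the Discussion.

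## 2. Weighted quantile treatment effects

### 2.1 Notation

Let $Y$ be a continuous outcome, $Z\in\{0,1\}$ a treatment and $X\in\mathbb R^p$ a covariate vector. We assume consistency, no interference, no unmeasured confounding and positivity. Then $F_z(y\mid x)=\mathrm{pr}(Y\le y\mid Z=z,X=x)$ is the conditional distribution function of the potential outcome $Y(z)$.

Let $L^1$ be the space of integrable functions of $X$, with norm $\|u\|=E|u(X)|$. For bounded $h$, write $\langle h,u\rangle=E\{h(X)u(X)\}$. Equalities between functions of $X$ hold almost surely.

### 2.2 The estimands

A weight is a bounded positive function $g$ of $X$. Define
$$F_z^g(y)=\frac{\langle g,F_z(y\mid\cdot)\rangle}{\langle g,1\rangle},\qquad \beta^g(\tau)=Q_1^g(\tau)-Q_0^g(\tau),$$
where $Q_z^g$ is the quantile function of $F_z^g$. We omit the superscript when $g=1$.

### 2.3 The target of an analysis that assumes MAR

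Let $R$ indicate that $Y$ is observed, and put
$$\pi_z(y,x)=\mathrm{pr}(R=1\mid Y=y,Z=z,X=x),\qquad \bar\pi_z(x)=\mathrm{pr}(R=1\mid Z=z,X=x).$$
The respondents' distribution $\tilde F_z(\cdot\mid x)$ has density $\pi_z/\bar\pi_z$ relative to $F_z(\cdot\mid x)$. MAR states that $\tilde F_z=F_z$ for both $z$.

A tilde marks any quantity computed from $\tilde F_z(y\mid x)$ and the unchanged distribution of $X$. Thus $\tilde\beta^g(\tau)$ is the target of an analysis that weights respondents by $1/\bar\pi_Z(X)$, such as estimator (V) of Sun et al. (2023). Double-sampling targets $\beta^g(\tau)$.

## 3. The proposed framework

### 3.1 Harmless missingness

For $0<\delta<1$, let $\mathcal G_\delta=\{g:\|g-1\|_\infty<\delta\}$. We call the mechanism *harmless on* $\mathcal T\subset(0,1)$ if, for some $\delta$,
$$\tilde\beta^g(\tau)=\beta^g(\tau)\quad\text{for all }g\in\mathcal G_\delta,\ \tau\in\mathcal T.$$
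This asks only that cancellation survive small changes in case mix. Another reference population is handled by first reweighting the distribution of $X$.

### 3.2 Assumptions

The following are maintained throughout.

**Assumption 1.** Each $F_z(\cdot\mid x)$ has a density $f_z(\cdot\mid x)$. The marginal density $E f_z(y\mid X)$ is positive almost everywhere on an interval and zero outside it.

**Assumption 2.** $\pi_z(y,x)>0$.

Assumption 1 allows heavy tails and supports that depend on $x$. By Assumption 2, the respondents' distributions satisfy Assumption 1 with the same intervals. Hence $Q_z$ and $\tilde Q_z$ are locally absolutely continuous, with positive derivatives almost everywhere.

Define the *rank profile* of arm $z$ by
$$\Gamma_z(t)=F_z\{Q_z(t)\mid\cdot\}\in L^1,\qquad 0<t<1.$$
At each $x$, it is the probability of falling in the lowest fraction $t$ of arm $z$. It increases with $t$ and has mean $t$, so $\|\Gamma_z(t)-\Gamma_z(t')\|=|t-t'|$. Moreover,
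$$Q_z^g(\tau)=Q_z(t),\quad\text{where $t$ is the unique root of }\langle g,\Gamma_z(t)-\tau\rangle=0.\tag{1}$$

The profiles $\Gamma_0$ and $\Gamma_1$ coincide on an interval exactly when one increasing map of the outcome carries control to treated distributions there, for every $x$. A constant additive effect is the simplest such case.

### 3.3 Theory for a fixed quantile

**Theorem 1.** *Fix $\tau$. Suppose that $\Gamma_0(\tau)-\tau$ and $\Gamma_1(\tau)-\tau$ are linearly independent. Suppose also that, for every neighbourhood $U$ of $\tau$, the functions $\Gamma_z(t)-\tau$ with $z\in\{0,1\}$ and $t\in U$ span a space of dimension at least five. Then the mechanism is harmless on $\{\tau\}$ if and only if, for some $c$ and $\delta$, one of the following holds:*

1. *$\tilde Q_z^g(\tau)=Q_z^g(\tau)+c$ for both $z$ and all $g\in\mathcal G_\delta$;*
2. *$\tilde Q_z^g(\tau)=c-Q_{1-z}^g(\tau)$ for both $z$ and all $g\in\mathcal G_\delta$.*

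For means, the bias common to the two arms may vary with the population. In the first alternative it cannot. The second alternative is extreme: selection must imitate a reversal of the outcome scale together with an exchange of the arms. The proof is in Section S.2, and Section 4.2 shows that five cannot be replaced by four.

### 3.4 Theory for a range of quantiles

Call a level $t$ *matched* if one of the following holds at $t$:

- (a) $\tilde\Gamma_z=\Gamma_z$ and $\tilde Q_z'=Q_z'$ for both $z$;
- (b) $\Gamma_0=\Gamma_1$, $\tilde\Gamma_0=\tilde\Gamma_1$ and $\beta'=\tilde\beta'=0$;
- (c) all four profiles coincide and $\beta'=\tilde\beta'$.

Locally, (a) says that selection is a translation, and (b) that treatment is a translation both before and after selection. Case (c) says that treatment and selection both act through increasing maps that do not involve $x$.

**Theorem 2.** *If the mechanism is harmless on an open interval $\mathcal T$, then one of the following holds.*

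*(i) Almost every $t\in\mathcal T$ is matched.*

*(ii) For some $r\in\{3,4\}$, the four profile curves over $\mathcal T$ lie in one affine subspace of dimension at most $r-1$. For each bounded $h$, the four plane arcs*
$$t\mapsto(t,\langle h,\Gamma(t)\rangle),\qquad \Gamma=\tilde\Gamma_1,\ \tilde\Gamma_0,\ \Gamma_1,\ \Gamma_0,$$
*lie on one algebraic curve $P_h(t,\lambda)=0$ of degree $r$. There is also an affine function $L_h(t,\lambda)$ such that, at almost every $t$ where the arcs are distinct, $\tilde Q_1',-\tilde Q_0',-Q_1',Q_0'$ are the values of $L_h/\partial_\lambda P_h$ on the respective arcs.*

The reason for (ii) is geometric. By (1), a pair $(g,\tau)$ is a hyperplane, and each weighted quantile is read off where that hyperplane cuts a profile curve. Harmlessness says that four such readings have signed sum zero on an open set of hyperplanes. This is the relation in Abel's addition theorem.

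For analytic arcs, the converse of Abel's theorem goes back to Lie; see Griffiths (1976) and Henkin and Passare (1999). We borrow the recovery of a curve from Hankel matrices of power sums from Weimann (2004). Profiles, however, are only Lipschitz, may coincide on irregular sets, and lie in a function space. Section S.1 therefore proves the version we need.

Call the outcome model *exceptional on* $\mathcal T$ if $\Gamma_0(\mathcal T)\cup\Gamma_1(\mathcal T)$ lies in an affine subspace of dimension at most three and, for each $h$, its two plane arcs lie on a curve of degree at most four. This property does not involve the missingness mechanism. Without it, (ii) is impossible.

### 3.5 Theory for the entire quantile process

On the whole of $(0,1)$ the algebraic alternative disappears, and the characterization holds for every outcome model.

**Theorem 3.** *The following are equivalent:*

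1. *the mechanism is harmless on $(0,1)$;*
2. *almost every level is matched, and $\tilde\beta(\tau)=\beta(\tau)$ for some $\tau$;*
3. *$\tilde\beta^g(\tau)=\beta^g(\tau)$ for every weight $g$ and every $\tau$.*

**Corollary 1.** *Let $\Gamma_0(t)\ne\Gamma_1(t)$ for almost every $t$ in an open interval $\mathcal T$. Suppose that $\mathcal T=(0,1)$ or that the model is not exceptional on $\mathcal T$. If the mechanism is harmless on $\mathcal T$, then for one constant $c$,*
$$\tilde F_z(y+c\mid\cdot)=F_z(y\mid\cdot),\qquad y\in Q_z(\mathcal T),\ z=0,1.\tag{2}$$
*For $\mathcal T=(0,1)$ the converse holds. If, in addition, one arm has Gaussian conditional distributions or a marginal support with a finite endpoint, then the mechanism is harmless on $(0,1)$ if and only if it is MAR.*

The proof of (2) uses only that both families of distributions satisfy Assumption 1. Under the conditions of the corollary with $\mathcal T=(0,1)$, therefore, the WQTEs determine both conditional counterfactual distributions up to one common shift, although they are only contrasts.

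The same method settles when conditional QTEs $\beta(\tau\mid x)$ can be averaged to obtain WQTEs.

**Corollary 2.** *Suppose that $\Gamma_0(t)$ is a nonconstant function of $X$ for almost every $t$, and that $\beta(\tau\mid X)$ is integrable for each $\tau$. Then*
$$\beta^g(\tau)=E\{g(X)\beta(\tau\mid X)\}/E\{g(X)\}\quad\text{for all }g\in\mathcal G_\delta,\ \tau\in(0,1)$$
*if and only if $F_1(y+c\mid\cdot)=F_0(y\mid\cdot)$ for some $c$ and all $y$.*

### 3.6 The size of the bias

The preceding results leave open whether large distortions could nearly cancel. Fix $\delta$, an open interval $\mathcal T$, a nondegenerate compact interval $K\subset\mathcal T$ and $\tau_0\in K$. With $c=\tilde Q_0(\tau_0)-Q_0(\tau_0)$, define
$$\Delta_z(t)=\tilde F_z\{Q_z(t)+c\mid\cdot\}-\Gamma_z(t),$$
$$D=\max_z\max_{t\in K}\|\Delta_z(t)\|,\qquad B=\sup_{g\in\mathcal G_\delta,\,\tau\in\mathcal T}|\tilde\beta^g(\tau)-\beta^g(\tau)|.$$
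Thus $D$ measures the departure from (2), and $B$ is the largest bias.

**Theorem 4.** *Suppose that $\mathcal T=(0,1)$ or that the model is not exceptional on $\mathcal T$. Suppose that $y\mapsto F_z(y\mid\cdot)$ is continuously differentiable into $L^1$ near $Q_z(K)$, with derivative $\phi_z(t)$ at $Q_z(t)$. Suppose that $\Gamma_1(t)-\Gamma_0(t)$, $\phi_0(t)$ and $\phi_1(t)$ are linearly independent for each $t\in K$. Then for every $\kappa>0$ there is $C<\infty$ such that*
$$D\le CB$$
*for all mechanisms with $\pi_0,\pi_1\ge\kappa$.*

The mechanism need not be smooth or close to MAR. In particular, along a sequence of such mechanisms, the bias can be uniformly $o(n^{-1/2})$ only if $D=o(n^{-1/2})$. The proof is in Section S.3.

## 4. Examples

### 4.1 Standard outcome models

Let $Y\mid Z=z,X=x\sim N\{\mu_z(x),\sigma_z^2\}$. The two profiles differ at every level unless $\mu_1/\sigma_1-\mu_0/\sigma_0$ is constant. Apart from that case, MAR is necessary by Corollary 1.

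Next consider the simulation model of Sun et al. (2023),
$$Y=1+Z+W+(1+\rho Z)\varepsilon,$$
where $W=X_1+X_2$ has a positive density on $(0,3)$ and $\varepsilon$ is Pareto with index $\alpha$. If $\rho=0$, every mechanism depending only on $(Y-Z,X)$ is harmless, by case (b).

If $\rho>0$, then for small $W$ the function $1-\Gamma_z(t)$ is a multiple of $\{A_z(t)-W\}^{-\alpha}$. Here $A_z=Q_z-1-z$ and $A_1>A_0$. Constants and the functions $(A-w)^{-\alpha}$ and $(A-w)^{-\alpha-1}$, for distinct $A$, are linearly independent on any interval, as analytic continuation to the nearest singularity shows. The hypotheses of Theorems 1 and 4 and Corollary 1 follow. Since the support has a finite endpoint, no MNAR mechanism is harmless on $(0,1)$.

### 4.2 An exception in dimension three

Let $X$ take four values, and let the closure of $\mathcal T$ lie in $(0,1)$. Take functions $a_1,\dots,a_4$ of $x$ close to the constants $-2,-1,2,3$, and set
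$$F_0=\frac{a_1+e^ya_3}{1+e^y},\quad F_1=\frac{a_2+e^ya_4}{1+e^y},\quad \tilde F_0=\frac{e^ya_3-a_4}{e^y-1},\quad \tilde F_1=\frac{a_2-e^ya_1}{1-e^y}.$$
Each expression increases through the closure of $\mathcal T$, for every $x$, on a compact range of $y$ where it stays in $(0,1)$. Extend them to distributions with densities bounded above and away from zero on a common compact interval. For small $\kappa$, the mechanism $\pi_z=\kappa\tilde f_z/f_z$ produces these respondent distributions.

For $\tau\in\mathcal T$, put $d_j=|\langle g,a_j-\tau\rangle|$. Then
$$Q_0^g=\log\frac{d_1}{d_3},\quad Q_1^g=\log\frac{d_2}{d_4},\quad \tilde Q_0^g=\log\frac{d_4}{d_3},\quad \tilde Q_1^g=\log\frac{d_2}{d_1}.$$
Both arms have bias $\log(d_4/d_1)$, so the mechanism is harmless on $\mathcal T$.

Choose the $a_j-\tau$ linearly independent at a given $\tau$. The span in Theorem 1 then has dimension four, and neither of its alternatives holds. The true profiles span an affine space of dimension three, and (2) fails. Both dimension bounds are therefore sharp.

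### 4.3 Exceptions from plane quartics

Let $X=\pm1$ with equal probabilities. Let $P(t,\lambda)$ have total degree four and be monic of degree four in $\lambda$. Suppose that near the closure of $\mathcal T$ it has simple real roots $\lambda_1(t)<\dots<\lambda_4(t)$, with $|\lambda_j'|<1$ and $0<t\pm\lambda_j(t)<1$.

Use the profiles $t+x\lambda_j(t)$, and let $y_j'=1/\partial_\lambda P\{t,\lambda_j(t)\}$. These derivatives alternate in sign, so we may set
$$(y_1,y_2,y_3,y_4)=(-Q_1,\ Q_0,\ -\tilde Q_0,\ \tilde Q_1)$$
and complete the model as in Section 4.2.

Every weight is a multiple of some $1+\epsilon x$. Its bias is $\sum_jy_j(t_j)$, where $t_j+\epsilon\lambda_j(t_j)=\tau$. For small $\epsilon$, the numbers $l_j=\lambda_j(t_j)$ are the four roots of $q(\lambda)=P(\tau-\epsilon\lambda,\lambda)$. Implicit differentiation gives the derivatives of the bias in $\tau$ and $\epsilon$ as
$$\sum_j\frac{1}{q'(l_j)}\qquad\text{and}\qquad-\sum_j\frac{l_j}{q'(l_j)}.$$
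Both vanish by Lagrange interpolation. This is Abel's theorem, and a choice of integration constants makes the bias zero.

The conditions on $P$ hold for all small perturbations of four distinct horizontal lines near $\lambda=0$. They thus hold for some nonsingular quartics, so the degree bound in Theorem 2 is sharp.

## 5. Discussion

An argument that informative missingness "affects both arms alike" is a real weakening of MAR for average effects. Our results show that it usually is not for WQTEs. Once the arms have different rank profiles, assuming that the biases cancel along the whole quantile curve, stably under small changes in case mix, amounts to assuming MAR up to one constant. An investigator who doubts MAR then has little basis for relying on cancellation in place of double-sampling. Theorems 1–3 apply equally to quantile difference-in-differences, with the tilde denoting the earlier period and all four distributions standardized to a common population.

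There are two limitations. First, for one pre-specified weight the biases can still cancel by coincidence, and we have not determined whether finitely many weights can replace a neighbourhood. Second, the constant in Theorem 4 is obtained by compactness. It depends on the outcome model, $\kappa$, $\delta$ and the quantile ranges, and an explicit value would be needed for sensitivity analysis.

## Supplementary Materials

### S.1 Two lemmas

Let $J$ be a bounded open interval and $N\le4$. For $i=1,\dots,N$, let $u_i:J\to L^1$ be Lipschitz, and let $y_i:J\to\mathbb R$ be locally absolutely continuous with $y_i'\ne0$ almost everywhere. Write $[u]$ for a unit point mass at $u$, and define
$$\nu_t=\sum_i y_i'(t)[u_i(t)],\qquad m_k(t;h)=\int\langle h,u\rangle^k\,d\nu_t(u).$$

For bounded $h$, $\sigma$ in a compact subset of $J$ and small $\epsilon$, the equation $t+\epsilon\langle h,u_i(t)\rangle=\sigma$ has a unique root $t_i\in J$. Put
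$$b_h(\epsilon,\sigma)=\sum_i y_i(t_i).$$
Call the system *balanced* if, for every $h$ and every such compact set, $b_h=0$ for all sufficiently small $\epsilon$. Below, "is a polynomial" means for almost every $t$, and a polynomial of negative degree is zero.

**Lemma S.1.** *For smooth $\psi$ with compact support in $J$ and $k\ge1$,*
$$\frac{d^k}{d\epsilon^k}\Big|_{\epsilon=0}\int b_h(\epsilon,\sigma)\psi(\sigma)\,d\sigma=-\int\psi^{(k-1)}(t)\,m_k(t;h)\,dt.$$
*If the left side vanishes for all $\psi$, then $m_k$ is a polynomial of degree at most $k-2$.*

*Proof.* With $\lambda_i=\langle h,u_i\rangle$,
$$y_i(t_i)-y_i(\sigma)=\int y_i'(t)\big[1\{t+\epsilon\lambda_i(t)<\sigma\}-1\{t<\sigma\}\big]dt.$$
Integrating against $\psi$ gives $\int y_i'(t)[\Psi(t)-\Psi\{t+\epsilon\lambda_i(t)\}]dt$, where $\Psi'=\psi$. For small $\epsilon$ this integrand is supported in a fixed compact subset of $J$, so we may differentiate under the integral. Summing over $i$ gives the identity. The last claim follows because the $(k-1)$th distributional derivative of $m_k$ then vanishes. ∎

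**Lemma S.2.** *In a balanced system, either $\nu_t=0$ almost everywhere, or there is $r\in\{3,4\}$ with the following properties.*

1. *For almost every $t$, $\nu_t$ has exactly $r$ atoms, and each $u_i(t)$ is one of them.*
2. *For each bounded $h$, the functions*
$$P_h(t,\lambda)=\prod_{u\in\operatorname{supp}\nu_t}(\lambda-\langle h,u\rangle),\qquad L_h(t,\lambda)=P_h(t,\lambda)\int\frac{d\nu_t(u)}{\lambda-\langle h,u\rangle}$$
*are polynomials, of total degree $r$ and at most $r-3$ respectively.*
3. *All the curves $u_i(J)$ lie in one affine subspace of dimension at most $r-1$.*

*Proof.* Taking $\epsilon=0$ gives $m_0=0$. Together with Lemma S.1, this shows that every $m_k$ is a polynomial of degree at most $k-2$. By polarization and expansion of products, for any continuous affine functionals $\ell_1,\dots,\ell_k$ on $L^1$,
$$\int\ell_1\cdots\ell_k\,d\nu_t\ \text{ is a polynomial of degree at most }k-2.\tag{S.1}$$

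Let $\mathcal H$ be the countable set of rational linear combinations of indicators of rational boxes. Any finitely many distinct elements of $L^1$ are separated by a single $h\in\mathcal H$.

*Part 1.* Since $m_0=m_1=0$, almost every $\nu_t$ has zero mass and zero first moment. A nonzero measure with these properties has at least three atoms. Suppose $\nu_t$ is not almost everywhere zero, and let $r$ be the largest number of atoms occurring on a set of positive measure. Then $r\in\{3,4\}$.

Write $w_1,\dots,w_r$ for the masses, padded with zeros if necessary, and $\lambda_1,\dots,\lambda_r$ for the values of $\langle h,\cdot\rangle$ at the atoms. The Vandermonde factorization gives
$$H(t;h):=\det\{m_{a+b}(t;h)\}_{a,b=0}^{r-1}=\prod_jw_j\prod_{j<l}(\lambda_j-\lambda_l)^2.$$
This is a polynomial in $t$. For some $h_0\in\mathcal H$ it is nonzero on a set of positive measure, and hence almost everywhere. So there are $r$ atoms almost everywhere. If some $u_i(t)$ were not an atom, at least two terms of $\nu_t$ would cancel there, leaving at most two atoms.

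*Part 2.* First suppose $H(\cdot;h)\not\equiv0$. The function $M_k=\int(\lambda-\langle h,u\rangle)^k d\nu_t$ is a polynomial in $(t,\lambda)$ of total degree at most $k-2$. The same factorization gives
$$\det\{M_{k+a+b}\}_{a,b=0}^{r-1}=H\,P_h^{\,k}.$$
Taking $k=1$ shows that $P_h$ is rational. For every $k$, $HP_h^k$ is a polynomial of degree at most $rk+r(r-3)$. Every power of the reduced denominator of $P_h$ therefore divides $H$, so $P_h$ is a polynomial. Letting $k\to\infty$ bounds its degree by $r$, and it contains the term $\lambda^r$.

For general $h$, the polynomial $H(t;h+sh_0)$ has leading coefficient $H(t;h_0)$ in $s$. The preceding case thus applies to $h+sh_0$ for all but finitely many $s$. Since $P_{h+sh_0}$ has degree at most $r$ in $s$, interpolation gives the claim at $s=0$.

Finally, $L_h$ is a polynomial in $\lambda$ that equals $P_h\sum_{k\ge0}m_k\lambda^{-k-1}$ for large $\lambda$. Its coefficient of $\lambda^j$ therefore has degree at most $r-3-j$ in $t$.

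*Part 3.* Choose $t_0$ at which Part 1 holds and $\nu_{t_0}$ has zero mass and first moment. Its $r$ atoms are affinely dependent. Choose $t_1\ne t_0$, and let $A$ be the affine span of these atoms and $u_1(t_1)$. Then $\dim A\le r-1$.

Let $\ell$ be a continuous affine functional vanishing on $A$. By the Lipschitz property, $|\ell\{u_i(t)\}|\le C|t-t_0|$. For any continuous affine $\ell'$, (S.1) shows that $\int\ell^k\ell'\,d\nu_t$ is a polynomial of degree at most $k-1$. It is bounded in absolute value by $C_k|t-t_0|^k\sum_i|y_i'(t)|$. A nonzero polynomial of that degree, divided by $|t-t_0|^k$, is not integrable near $t_0$, whereas the $y_i'$ are. Hence the polynomial is zero.

Apply this to all $k\ge0$, with $\ell'=1$ and with $\ell'=\langle h,\cdot\rangle$ for $h\in\mathcal H$. By Lagrange interpolation in $\ell$, the restriction of almost every $\nu_t$ to each level set of $\ell$ has zero mass and first moment. Each nonzero restriction needs three atoms, so there is only one. Thus $\ell$ takes a single value $a(t)$ on the atoms.

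The coefficient of $\lambda^{r-1}$ in Part 2, applied to the linear part of $\ell$, shows that $a(t)$ is affine in $t$. By continuity, $\ell\{u_i(t)\}=a(t)$ for every $i$ and $t$. Since $a(t_0)=a(t_1)=0$, $\ell$ vanishes on all the curves. The Hahn–Banach theorem now places them in $A$. ∎

### S.2 Proofs of Theorems 1–3 and the corollaries

Index the four profiles $\tilde\Gamma_1,\tilde\Gamma_0,\Gamma_1,\Gamma_0$ as $\Gamma_{(i)}$. Let $Q_{(i)}$ be their quantile functions, and give them signs $\varsigma_i=+,-,-,+$. The bias is then $\sum_i\varsigma_iQ_{(i)}^g(\tau)$.

**Proof of Theorem 1.** Each alternative clearly implies harmlessness. For the converse, if $\Gamma_{(i)}(\tau)\equiv\tau$, then $Q_{(i)}^g(\tau)$ does not depend on $g$. Drop any such index, absorbing its constant into one of the remaining $y_i$ defined below. Neither true profile is dropped.

Choose a bounded $h_0$ such that $\alpha_i(s)=\langle h_0,\Gamma_{(i)}(s)-\tau\rangle$ is nonzero at $s=\tau$ for all remaining $i$. Since $\alpha_i$ is Lipschitz, $s\mapsto(s-\tau)/\alpha_i(s)$ is bi-Lipschitz near $\tau$. Let $s_i(t)$ be its inverse on a small interval $J$ about zero, and put
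$$u_i(t)=\frac{\Gamma_{(i)}\{s_i(t)\}-\tau}{\alpha_i\{s_i(t)\}},\qquad y_i(t)=\varsigma_iQ_{(i)}\{s_i(t)\}.$$
Then $\langle1,u_i(t)\rangle=t$ and $\langle h_0,u_i(t)\rangle=1$. For $g=1-\sigma h_0+\epsilon h$, equation (1) becomes $t+\epsilon\langle h,u_i(t)\rangle=\sigma$. The system is therefore balanced if $J$ is small enough.

Part 3 of Lemma S.2 would confine the $u_i$ to a linear space of dimension four, contrary to hypothesis. Hence $\nu_t=0$ almost everywhere.

By linear independence, the two true curves are distinct throughout $J$, after shrinking $J$ if necessary. Each must be cancelled by a respondent curve. By continuity and connectedness, the pairing is the same throughout $J$. Paired curves coincide, and their functions $y_i$ have constant sum.

For $g$ near 1, the root in (1) is within $\|g-1\|_\infty$ of $\tau$. It thus corresponds to the unique root in $J$ of $\langle g,u_i(t)\rangle=0$, which is shared by paired curves. Pairing within arms makes $\tilde Q_z^g(\tau)-Q_z^g(\tau)$ constant in $g$. Pairing across arms makes $\tilde Q_z^g(\tau)+Q_{1-z}^g(\tau)$ constant in $g$. In either case the two constants agree, because $\tilde\beta(\tau)=\beta(\tau)$. ∎

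**Proof of Theorem 2.** Take $J=\mathcal T$, $u_i=\Gamma_{(i)}$ and $y_i=\varsigma_iQ_{(i)}$. By (1), $b_h(\epsilon,\sigma)$ is the bias at $g=1+\epsilon h$ and $\tau=\sigma/\langle g,1\rangle$. The system is therefore balanced.

The equation $\nu_t=0$ reads
$$\tilde Q_1'[\tilde\Gamma_1]-\tilde Q_0'[\tilde\Gamma_0]=Q_1'[\Gamma_1]-Q_0'[\Gamma_0],$$
where all four derivatives are positive for almost every $t$. If $\Gamma_0\ne\Gamma_1$, this is (a). If $\Gamma_0=\Gamma_1$, it is (b) when $\beta'=0$ and (c) otherwise. Conversely, each of (a)–(c) gives $\nu_t=0$.

The first alternative of Lemma S.2 is thus (i). The second gives (ii): the arcs lie on $P_h=0$ by continuity, and the derivative formula follows by taking residues of $L_h/P_h$. ∎

**Proof of Theorem 3.** Clearly 3 implies 1. Assume 1, and suppose that the second alternative of Lemma S.2 holds on $(0,1)$.

The roots of $P_h(t,\cdot)$ are at most $\|h\|_\infty t$ in absolute value. The coefficient of $\lambda^{r-j}$ has degree at most $j$ and is $O(t^j)$, so $P_h$ is homogeneous. As $t\to1$, every root tends to $\langle h,1\rangle$, because $\|1-\Gamma_{(i)}(t)\|=1-t$. Hence
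$$P_h(t,\lambda)=(\lambda-t\langle h,1\rangle)^r$$
for every $h$. This is impossible, since some $h$ separates the atoms. So almost every level is matched, and 2 holds.

Now assume 2, so that $\nu_t=0$ almost everywhere. For any weight $g$, (1) gives
$$Q_{(i)}^g(\tau)-Q_{(i)}(\tau)=\int_0^1Q_{(i)}'(t)\big[1\{\langle g,\Gamma_{(i)}(t)-\tau\rangle<0\}-1\{t<\tau\}\big]dt.$$
The signed sum of the four integrands is an integral against $\nu_t$, and so vanishes. Thus $\tilde\beta^g-\beta^g=\tilde\beta-\beta$. The right side is locally absolutely continuous, has derivative zero and vanishes at one point. This proves 3. ∎

**Proof of Corollary 1.** By Theorems 2 and 3, almost every level in $\mathcal T$ is matched. Distinct profiles force case (a). Continuity gives $\tilde\Gamma_z=\Gamma_z$ on $\mathcal T$, and integration gives $\tilde Q_z=Q_z+c_z$. Since $\tilde\beta=\beta$, we have $c_0=c_1$. This proves (2), whose sufficiency for $\mathcal T=(0,1)$ is immediate.

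The true and respondent supports agree, so a finite endpoint forces $c=0$. For Gaussian distributions, $f_z(y-c\mid x)/f_z(y\mid x)$ is unbounded in $y$ unless $c=0$, whereas $\tilde f_z/f_z\le1/\bar\pi_z(x)$. ∎

**Proof of Corollary 2.** A constant shift makes every conditional and weighted QTE equal to $c$.

Conversely, use the two-curve system with profiles $\Gamma_1,\Gamma_0$ and functions $Q_1,-Q_0$. Let $h$ have mean zero, and put $\lambda_z=\langle h,\Gamma_z\rangle$. By hypothesis, $b_h(\epsilon,\sigma)=\beta^{1+\epsilon h}(\sigma)$ is affine in $\epsilon$. By Lemma S.1,
$$m_k=Q_1'\lambda_1^k-Q_0'\lambda_0^k$$
is a polynomial of degree at most $k-2$ for $k\ge2$.

We have $|\lambda_z|\le\|h\|_\infty\min(t,1-t)$ and
$$m_{k+2}=(\lambda_0+\lambda_1)m_{k+1}-\lambda_0\lambda_1m_k.$$
Starting from the bounded functions $m_2$ and $m_3$, induction gives $m_k=O\{\min(t,1-t)^{k-3}\}$. For $k\ge5$, the polynomial $m_k$ thus has at least $2(k-3)>k-2$ zeros, counted with multiplicity. Hence $m_5=m_6=0$.

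The measure $Q_1'\lambda_1^5[\lambda_1]-Q_0'\lambda_0^5[\lambda_0]$ has zero mass, zero first moment and at most two atoms, so it vanishes. Therefore $\lambda_0=\lambda_1$, and $Q_0'=Q_1'$ wherever $\lambda_0\ne0$.

Let $h$ range over the centred members of $\mathcal H$. Since $\Gamma_0(t)$ is nonconstant, some such $h$ has $\lambda_0(t)\neq0$. We obtain $\Gamma_0=\Gamma_1$ and $Q_0'=Q_1'$ almost everywhere, which is a constant shift. ∎

### S.3 Proof of Theorem 4

Suppose the theorem fails. Then there are mechanisms $\pi_{z,n}\ge\kappa$ with $B_n<D_n/n$. Since $D_n\le1$, we have $B_n\to0$. We pass to subsequences freely.

*Step 1: $D_n\to0$.* Let the maximum defining $D_n$ be attained at $(z^*,t_n)$, with $t_n\to t^*$. Let $h_n(x)\in\{-1,1\}$ be the sign of $\Delta_{z^*,n}(t_n)$. We retain this sign as an extra covariate, so that oscillation in $x$ is not lost in the limit.

The ratios $\rho_{z,n}=\pi_{z,n}/\bar\pi_{z,n}$ lie in $[\kappa,1/\kappa]$. For $\xi=\pm1$, take weak-* limits
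$$1\{h_n(x)=\xi\}\to w(\xi,x),\qquad 1\{h_n(x)=\xi\}\rho_{z,n}(y,x)\to w(\xi,x)\rho_z(y,x,\xi),$$
in $L^\infty$ of the laws of $X$ and $\{Y(z),X\}$ respectively. Set $\rho_z=1$ where $w=0$. Then $\kappa\le\rho_z\le1/\kappa$ and $\int\rho_zf_z\,dy=1$.

Consider the limit model with covariate $(X,\xi)$, where $\mathrm{pr}(\xi\mid X)=w$. Give it outcome densities $f_z(y\mid x)$ and response probabilities $\kappa\rho_z$.

If $g(x,\xi)$ is within $\delta$ of 1, so is $g\{x,h_n(x)\}$. The four weighted distribution functions for the latter weight, under mechanism $n$, converge pointwise to those for $g$ in the limit model. Their quantiles converge as well. Hence the limit mechanism is harmless on $\mathcal T$, and $c_n$ converges to its constant $c$.

The true profiles are unchanged, so Theorems 2 and 3 show that almost every level in $\mathcal T$ is matched. They are distinct on $K$. As in Corollary 1, the limit model therefore has $\Delta_z=0$ on $K$. Finally,
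$$\|\tilde F_{z,n}(y\mid\cdot)-\tilde F_{z,n}(y'\mid\cdot)\|\le|F_z(y)-F_z(y')|/\kappa,$$
so $D_n=\langle h_n,\Delta_{z^*,n}(t_n)\rangle\to\langle\xi,\Delta_{z^*}(t^*)\rangle=0$.

*Step 2: linearization.* Call $(t_0,t_1)\in K^2$ a *close pair* if $|t_0-t_1|\le\omega$, where $\omega$ is a small fixed number less than the length of $K$. All bounds below are uniform over close pairs. Abbreviate $\Delta_z=\Delta_{z,n}(t_z)$ and $\phi_z=\phi_z(t_z)$, and put
$$d=\Gamma_1(t_1)-\Gamma_0(t_0),\qquad d_n=d+\Delta_1-\Delta_0,\qquad V_n=\{g\in L^\infty:\langle g,d_n\rangle=0\}.$$
By compactness, $\phi_0,\phi_1,d_n$ are uniformly linearly independent for small $\omega$ and large $n$. They therefore have uniformly bounded dual functions $e_0,e_1,e_2$.

The function $g_n=1-\langle1,d_n\rangle e_2$ lies in $V_n$ and is within $O(\omega+D_n)$ of 1. Take $g$ in a ball of fixed small radius about $g_n$ in $V_n$. Then $g\in\mathcal G_\delta$. Also, $\tilde F_z^g\{Q_z(t_z)+c_n\}$ has the same value $\tau$ for both $z$, and $\tau\in\mathcal T$ because it is close to $t_0$. Consequently
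$$\tilde Q_z^g(\tau)=Q_z(t_z)+c_n,\qquad Q_z^g(\tau)=Q_z(t_z)+\frac{\langle g,\Delta_z\rangle}{\langle g,\phi_z\rangle}+o(D_n).$$
The second expression solves $\langle g,F_z(y\mid\cdot)-\Gamma_z(t_z)\rangle=\langle g,\Delta_z\rangle$ for $y$, and uses smoothness of the true distributions only.

Since $B_n=o(D_n)$, the quadratic form
$$S_n(g)=\langle g,\Delta_1\rangle\langle g,\phi_0\rangle-\langle g,\Delta_0\rangle\langle g,\phi_1\rangle$$
is $o(D_n)$ on this ball. Second differences and polarization show that its symmetric bilinear form has norm $o(D_n)$ on $V_n$.

Both $e_0$ and $e_1$ lie in $V_n$. First, $\langle e_0,\Delta_1\rangle=S_n(e_0)=o(D_n)$. Put $a=\langle e_0,\Delta_0\rangle$. Evaluating the bilinear form at $(g,e_0)$ now gives
$$\langle g,\Delta_1-a\phi_1\rangle=o(D_n)$$
on the unit ball of $V_n$. In particular, $\langle e_1,\Delta_1\rangle=a+o(D_n)$. The symmetric argument then gives $\langle g,\Delta_0-a\phi_0\rangle=o(D_n)$.

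Apply these bounds to $g-\langle g,d_n\rangle e_2\in V_n$, for arbitrary $g$ with $\|g\|_\infty\le1$. Since $\|d_n-d\|\le2D_n$, we obtain scalars $b_z=O(D_n)$ such that, in $L^1$,
$$\Delta_z=a\phi_z+b_zd+o(D_n),\qquad z=0,1.\tag{S.2}$$

*Step 3: eliminating the coefficients.* Keep $t_1$ fixed, and choose a second close pair $(t_0',t_1)$ with $|t_0'-t_0|\ge\omega/2$. Let $d'$ be its difference of profiles. The derivative of $\Gamma_0$ is $\phi_0/\|\phi_0\|$. Hence, for small $\omega$, $(d-d')/(t_0'-t_0)$ is close to $\phi_0/\|\phi_0\|$, and $\phi_1,d,d'$ are uniformly linearly independent.

Subtracting the two versions of (S.2) for $z=1$ gives $b_1=o(D_n)$. Symmetrically, $b_0=o(D_n)$. Thus every close pair satisfies
$$\Delta_{z,n}(t_z)=a\phi_z(t_z)+o(D_n),\qquad z=0,1,$$
with one coefficient $a$ for both arms. If either member is $o(D_n)$, so is the other.

The definition of $c_n$ gives $\langle1,\Delta_{0,n}(\tau_0)\rangle=0$. Since $\langle1,\phi_0\rangle>0$, this forces $a=o(D_n)$ for pairs with $t_0=\tau_0$, so $\Delta_{0,n}(\tau_0)=o(D_n)$. Every $(z,t)$ with $t\in K$ is linked to $(0,\tau_0)$ by a bounded number of close pairs. Therefore $D_n=o(D_n)$, a contradiction. ∎
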